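# Fast mixing of Metropolized Hamiltonian Monte Carlo: A short proof via Gaussian comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Dwivedi, Wainwright and Yu (2020) bounded the $L_2$ mixing time of Metropolized Hamiltonian Monte Carlo (HMC) for smooth targets that are isoperimetric on a set of large mass. We give a short, self-contained proof of their theorem, based on two observations. First, by the Gaussian Poincaré inequality, each leapfrog proposal is close to an isotropic Gaussian. This gives the overlap of nearby proposals without any third-derivative calculation. Second, overlap and isoperimetry bound the Dirichlet form through a single level-set inequality, so neither a conductance profile nor a spectral profile is needed. The proof retains the doubly logarithmic dependence on the warmness $\beta$ and covers a larger range of step sizes. We work under the condition on the excluded mass that the original proof uses. The original statement prints this condition with $\beta$ in place of $\beta^2$, and we show that the printed version is false.

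## 1 Introduction

Drawing samples from a high-dimensional density, known only up to normalization, is a routine task in statistics and physics. Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) is one of the standard tools for it. Each iteration draws a Gaussian momentum, takes $K$ leapfrog steps of size $\eta$, and applies a Metropolis test to the endpoint.

The main theorem of Chen, Dwivedi, Wainwright and Yu (2020), whom we cite as CDWY, states that this chain mixes in roughly $\psi^2/(K\eta)^2$ iterations, where $\psi$ is an isoperimetric constant of the target. Under log-isoperimetry, a $\beta$-warm start multiplies this quantity by only $\log\log\beta$. Their proof follows the strategy of Lovász and Simonovits (1993) and Lovász (1999): show that transitions from nearby points overlap, and then convert overlap into mixing. The two steps together take ten lemmas. We keep the strategy and simplify both steps.

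### 1.1 Past work on HMC

CDWY obtain overlap by comparing the proposal densities at two starting points. This requires inverting the leapfrog map, differentiating the inverse twice, and bounding the gradient of a log-determinant by means of the Hessian-Lipschitz constant $L_H$.

Bou-Rabee and Eberle (2023, Lemmas 16 and 17) prove a sharper overlap bound by a one-shot coupling. Chen, Gatmiry and Jiang (2026, Lemma 2) prove a version for Hessians that are Lipschitz in Frobenius norm. These bounds allow longer trajectories than ours when $L_H$ is small, but they too compare two proposals with each other and involve third derivatives.

Later work also gives faster rates in total variation, for example Chen, Gatmiry and Jiang (2026) and, with random integration times, Bou-Rabee (2026). Those bounds have a factor $\log\beta$ in the leading term.

### 1.2 Past work on the dependence on initialization

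The factor $\log\log\beta$ reflects the faster expansion of small sets (Lovász and Kannan, 1999). To exploit it, CDWY bound a restricted conductance profile, deduce a bound on a restricted spectral profile, and adapt the argument of Goel, Montenegro and Tetali (2006). The simplest version of this route that we know is due to Andrieu, Lee, Power and Wang (2024). It passes through the same two profiles and assumes overlap on the whole space.

Andrieu and Power (2026) avoid conductance in a different way. They transfer strong and weak Poincaré inequalities from a diffusion to a chain, using a smoothing kernel with bounded Fisher information. Our argument uses only overlap, and it also captures the expansion of small sets.

### 1.3 Our contributions

We prove the theorem of CDWY from three short lemmas, as summarized in Table 1.

| Step | Earlier route | This paper |
|---|---|---|
| Proposal overlap | Compare two proposals, using second derivatives of the leapfrog map | Compare one proposal with a Gaussian, using first derivatives only (Lemma 5(a)) |
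| Acceptance | Telescope the energy error and apply a tail bound | Use the same telescoping and take an expectation (Lemma 5(b)) |
| Overlap to mixing | Conductance profile, then spectral profile, then variance decay | One level-set inequality, then variance decay (Lemmas 3 and 4) |

*Table 1: The steps of the proof.*

Since $L_H$ no longer enters the proposal overlap, one of the original restrictions on $K\eta$ disappears. Beyond elementary analysis, the proof uses three textbook facts, all stated in Section 2: reversibility of HMC, Pinsker's inequality and the Gaussian Poincaré inequality.

**Organization:** Section 2 fixes the setting. Section 3 states the theorem and two lemmas on general Markov chains. Section 4 contains the complete proof, and Section 5 comments on it. Appendix A gives the counterexample mentioned in the abstract.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $t_+=\max\{t,0\}$. The letter $c$ denotes a positive universal constant that may change from line to line. All sets and functions are Borel.

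## 2 Background and problem set-up

The target $\Pi$ is a probability measure on $\mathbb R^d$ with density proportional to $e^{-f}$.

### 2.1 Markov chain basics

Let $P$ be a Markov kernel that is reversible with respect to $\Pi$, and write $P_x=P(x,\cdot)$. Then $P$ is a self-adjoint contraction of $L_2(\Pi)$, with Dirichlet form

$$
\mathcal E(h)=\langle h,(I-P)h\rangle_{L_2(\Pi)}=\frac12\iint (h(x)-h(z))^2\,P_x(dz)\,\Pi(dx).
$$

Its lazy version is $\bar P=(I+P)/2$. An initial law $\mu_0$ is *$\beta$-warm* if $\mu_0\le\beta\Pi$. The $L_2$ mixing time of the lazy chain is

$$
\tau_2(\epsilon;\mu_0)=\inf\left\{n\ge0:\ \left\|\frac{d(\mu_0\bar P^n)}{d\Pi}-1\right\|_{L_2(\Pi)}\le\epsilon\right\}.
$$

**Two standard inequalities:** Pinsker's inequality states that $d_{\rm TV}(\mu,\mu')\le\sqrt{\mathrm{KL}(\mu\|\mu')/2}$. The Gaussian Poincaré inequality states that $\operatorname{Var}g(p)\le\mathbb E|\nabla g(p)|^2$ for $p\sim\mathcal N(0,I_d)$ and Lipschitz $g:\mathbb R^d\to\mathbb R$ (Bakry, Gentil and Ledoux, 2014, Section 4.1).

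### 2.2 HMC sampling

Fix $K\ge1$ and $\eta>0$, and put $T=K\eta$. From the state $x$, set $q_0=x$, draw $p_0=p\sim\mathcal N(0,I_d)$, and compute

$$
u_k=p_k-\tfrac\eta2\nabla f(q_k),\qquad q_{k+1}=q_k+\eta u_k,\qquad p_{k+1}=u_k-\tfrac\eta2\nabla f(q_{k+1})
\tag{1}
$$

for $0\le k<K$. Summing these updates gives

$$
q_k=x+k\eta p-\eta^2\Big(\frac k2\nabla f(q_0)+\sum_{j=1}^{k-1}(k-j)\nabla f(q_j)\Big).
\tag{2}
$$

The coefficients inside the parentheses add up to $k^2/2$.

Let $H_k=f(q_k)+|p_k|^2/2$. The chain moves to $q_K$ with probability $\min\{1,e^{H_0-H_K}\}$ and otherwise stays at $x$. We write $Q_x$ for the law of the proposal $q_K$, and $P_x$ for the law of the next state. The kernel $P$ is reversible with respect to $\Pi$ (Neal, 2011). We call its lazy version HMC-$(K,\eta)$.

## 3 Main results

### 3.1 Assumptions on the target distribution

**Assumption (A).** The function $f$ is twice differentiable, with

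$$
\|\nabla^2f(x)\|_{\rm op}\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le L_H|x-y|\qquad\text{for all }x,y\in\mathbb R^d.
$$

There is a set $\Omega$ with $\Pi(\Omega)\ge1-s$ on which $|\nabla f|\le M$. For some $\mathfrak a\in\{0,\frac12\}$, the conditional law $\nu=\Pi(\cdot\mid\Omega)$ satisfies

$$
\nu(S_3)\ge\frac{\operatorname{dist}(S_1,S_2)}{2\psi}\;\theta\,\log^{\mathfrak a}\Big(1+\frac1\theta\Big),\qquad \theta=\min\{\nu(S_1),\nu(S_2)\},
\tag{3}
$$

for every partition $S_1,S_2,S_3$ of $\Omega$ with $\theta>0$.

The case $\mathfrak a=0$ is *isoperimetry*, and the case $\mathfrak a=\frac12$ is *log-isoperimetry*. This is the regularity assumption of CDWY, except that $\Omega$ need not be convex. We take $L$-smoothness to mean that the gradient is $L$-Lipschitz, as they do in their proofs and in the discussion of their theorem.

### 3.2 Mixing time bounds for HMC

We require

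$$
K^2\eta^2\le\frac1{4L\sqrt d}
\tag{4a}
$$

and

$$
\eta^2\max\Big\{KL\sqrt d,\ \ (KLM)^{2/3}d^{1/3},\ \ KM\sqrt L,\ \ (KL_H)^{2/3}d,\ \ K^{4/3}L_H^{1/3}M\Big\}\le\frac19.
\tag{4b}
$$

For each $K$, both conditions hold once $\eta$ is small enough.

**Theorem 1.** *Suppose that Assumption (A) holds. Let $\mu_0$ be $\beta$-warm, and let $\epsilon\in(0,1)$ satisfy $\epsilon^2\ge3\beta^2s$. For every $(K,\eta)$ satisfying (4a) and (4b), the chain HMC-$(K,\eta)$ has*

$$
\tau_2(\epsilon;\mu_0)\le
\begin{cases}
c\,\max\Big\{\log\beta,\ \dfrac{\psi^2}{K^2\eta^2}\log\dfrac{\log\beta}{\epsilon}\Big\}&\text{if }\mathfrak a=\frac12,\\[3mm]
c\,\dfrac{\psi^2}{K^2\eta^2}\log\dfrac\beta\epsilon&\text{if }\mathfrak a=0.
\end{cases}
$$

The proof is in Section 4.2. Whenever the iterated logarithm appears, we take $\beta\ge3$ so that it is positive. A warmer start is also $3$-warm.

**Range of parameters:** Conditions (4a) and (4b) are those of CDWY (Section 5.1), with explicit constants and without their further requirement $K^2\eta^2\le\frac14(dL_H)^{-2/3}$.

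To see the effect, suppose that $L_H=L^{3/2}$ and $M^2\le Ld^{3/2}$. Then $K=\lceil d^{3/8}\rceil$ and $\eta^2=1/(9LK^2\sqrt d)$ are admissible. The factor $K\psi^2/T^2$, which governs the number of gradient evaluations, is then of order $L\psi^2d^{7/8}$. Under the original conditions it is at least of order $L\psi^2d^{11/12}$.

**The condition on $s$:** The theorem of CDWY is printed with the hypothesis $\epsilon^2\ge3\beta s$. Their proof (Section 5.2) and the mixing lemma it invokes both use $s=\epsilon^2/(3\beta^2)$, which is the threshold in Theorem 1. The printed hypothesis is not sufficient.

**Proposition 2.** *Let $d=1$, $\beta=10$, $s=1/100$ and $\epsilon^2=3\beta s$. There are constants $L,L_H,M,\psi$ with the following property. For every $A>0$, there are a target satisfying Assumption (A) with these constants, for both values of $\mathfrak a$, and a $\beta$-warm start $\mu_0$, such that*

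$$
\tau_2(\epsilon;\mu_0)>\frac A{K^2\eta^2}\qquad\text{for all }K\text{ and }\eta.
$$

Thus, under the printed hypothesis, the isoperimetric bound can fail for every choice of parameters, and the log-isoperimetric bound can fail for every choice satisfying (4a). Appendix A contains the proof. The proposition plays no part in proving Theorem 1.

### 3.3 Mixing time bounds via level sets

In this subsection, $P$ is any kernel reversible with respect to $\Pi$. We assume that $\Pi(\Omega)\ge1-s$, that (3) holds, and that for some $\Delta>0$,

$$
d_{\rm TV}(P_x,P_y)\le\tfrac34\qquad\text{whenever }x,y\in\Omega\text{ and }|x-y|\le\Delta.
\tag{5}
$$

The first lemma takes the place of both profiles.

**Lemma 3.** *Let $h$ be bounded, and suppose that $\nu(h>b)\le v$ for some $b\in\mathbb R$ and $v\in(0,\frac12]$. Then*

$$
\int_\Omega(h-b)_+^2\,d\Pi\le144\,B(v)^2\,\mathcal E(h),\qquad\text{where}\quad B(v)=1+\frac{2\psi}{\Delta\log^{\mathfrak a}(1+1/v)}.
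$$

Applying it to the density of the chain gives a mixing bound.

**Lemma 4.** *Let $\mu_0$ be $\beta$-warm, and let $\epsilon\in(0,1)$ satisfy $\epsilon^2\ge3\beta^2s$. Then*

$$
\tau_2(\epsilon;\mu_0)\le
\begin{cases}
c\log\beta+c\Big(1+\dfrac{\psi^2}{\Delta^2}\Big)\log\dfrac{\log\beta}\epsilon&\text{if }\mathfrak a=\frac12,\\[3mm]
c\Big(1+\dfrac{\psi^2}{\Delta^2}\Big)\log\dfrac\beta\epsilon&\text{if }\mathfrak a=0.
\end{cases}
$$

These lemmas are proved in Sections 4.4 and 4.5.

## 4 Proofs

We first state the estimates that are specific to HMC and deduce Theorem 1. We then prove the three lemmas.

### 4.1 Overlap bounds for HMC

Let $m(x)$ be the mean of $Q_x$, and let $\Gamma_x=\mathcal N(m(x),T^2I_d)$.

**Lemma 5.** *Suppose that Assumption (A) and condition (4a) hold.*

*(a) The map $m$ is $\frac87$-Lipschitz, and $d_{\rm TV}(Q_x,\Gamma_x)\le\frac18$ for every $x\in\mathbb R^d$.*

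*(b) If (4b) also holds, then $d_{\rm TV}(P_x,Q_x)\le\frac18$ for every $x\in\Omega$.*

### 4.2 Proof of Theorem 1

Let $x,y\in\Omega$ with $|x-y|\le T/4$. Pinsker's inequality and Lemma 5(a) give

$$
d_{\rm TV}(\Gamma_x,\Gamma_y)\le\frac{|m(x)-m(y)|}{2T}\le\frac17.
$$

The triangle inequality along $P_x,Q_x,\Gamma_x,\Gamma_y,Q_y,P_y$ now yields $d_{\rm TV}(P_x,P_y)\le\frac48+\frac17<\frac34$. Hence Lemma 4 applies with $\Delta=T/4$.

To absorb the $1$ in the factor $1+\psi^2/\Delta^2$, we check that $\psi\ge T/3$. Let $\rho$ be the conditional density under $\Pi$ of the first coordinate given the others. By smoothness,

$$
\rho(t+u)\ge\rho(t)\,e^{\alpha u-Lu^2/2},\qquad \alpha=(\log\rho)'(t).
$$

Integrating over $u$ shows that $\rho(t)\le\sqrt L/2$. Since $\Pi(\Omega)\ge2/3$, the first coordinate has density at most $\sqrt L$ under $\nu$.

Cut $\Omega$ along this coordinate into three slabs of $\nu$-mass $1/3$. The middle slab has width at least $1/(3\sqrt L)$. Taking it as $S_3$ in (3) gives $\psi\ge1/(6\sqrt L)$, which is at least $T/3$ by (4a). ∎

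### 4.3 Proof of Lemma 5

#### 4.3.1 Proof of part (a)

Differentiate (2) with respect to $(x,p)$ in a direction $(\xi,\zeta)$. Denote the derivatives by $\dot q_k$, and let $D=\max_{0\le k\le K}|\dot q_k|$. By (4a),

$$
|\dot q_k-\xi-k\eta\zeta|\le\frac{LT^2}2D\le\frac D{8\sqrt d},\qquad\text{and hence}\qquad D\le\frac87\big(|\xi|+T|\zeta|\big).
\tag{6}
$$

Taking $\zeta=0$ shows that $q_K$ is $\frac87$-Lipschitz in $x$ for each $p$. The same is then true of its mean $m$.

Now fix $x$, let $G(p)=q_K/T$, and let $J(p)$ be the Jacobian matrix of $G$. Taking $\xi=0$ in (6) gives

$$
\|J(p)-I_d\|_{\rm op}\le\frac1{7\sqrt d}.
\tag{7}
$$

So $G$ differs from the identity by a contraction, and is therefore a $C^1$ diffeomorphism of $\mathbb R^d$. Writing $\varphi$ for the standard Gaussian density, the random vector $Y=G(p)$ has density $\varphi(p)/|\det J(p)|$ at the point $G(p)$. Relative entropy is unchanged by rescaling, so

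$$
\mathrm{KL}(Q_x\|\Gamma_x)
=\mathbb E\log\frac{\varphi(p)}{|\det J|\;\varphi(Y-\mathbb EY)}
=\frac12\mathbb E|Y-\mathbb EY|^2-\frac d2-\mathbb E\log|\det J|.
$$

The Gaussian Poincaré inequality, applied to each coordinate of $G$, gives $\mathbb E|Y-\mathbb EY|^2\le\mathbb E\|J\|_F^2$. In terms of the singular values $\sigma_1,\dots,\sigma_d$ of $J$, we obtain

$$
\mathrm{KL}(Q_x\|\Gamma_x)\le\mathbb E\sum_{i=1}^d\Big(\frac{\sigma_i^2-1}2-\log\sigma_i\Big).
$$

The function $\sigma\mapsto(\sigma^2-1)/2-\log\sigma$ vanishes at $1$ together with its derivative. Its second derivative $1+\sigma^{-2}$ is at most $3$ for $\sigma\ge6/7$. Since $|\sigma_i-1|\le1/(7\sqrt d)$ by (7),

$$
\mathrm{KL}(Q_x\|\Gamma_x)\le d\cdot\frac32\cdot\frac1{49d}<\frac1{32}.
$$

Pinsker's inequality completes the proof. ∎

**Remark:** First-derivative estimates like (6) appear in CDWY. The change-of-variables formula for the entropy of a perturbed Gaussian is standard; for a recent instance, see Lu (2026, Lemma A.1). The saving here comes from the choice of reference measure. Comparing $Q_x$ with $Q_y$ introduces the difference of two Jacobians, whereas comparing it with $\Gamma_x$ involves only one.

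#### 4.3.2 Proof of part (b)

We use the cancellation in the energy error that CDWY use, written in terms of the half-step momenta as in Bou-Rabee (2026).

Let $g_k=\nabla f(q_k)$ and $U=\max_{k<K}|u_k|$. Since $p_k=u_k+\frac\eta2g_k$ and $p_{k+1}=u_k-\frac\eta2g_{k+1}$,

$$
H_{k+1}-H_k=\Big[f(q_{k+1})-f(q_k)-\frac\eta2\langle u_k,g_k+g_{k+1}\rangle\Big]+\frac{\eta^2}8\big(|g_{k+1}|^2-|g_k|^2\big).
$$

The bracket is the error of the trapezoidal rule on $[0,1]$ for $t\mapsto\langle\nabla f(q_k+t\eta u_k),\eta u_k\rangle$. The derivative of this function is $L_H\eta^3U^3$-Lipschitz, so the bracket is at most $L_H\eta^3U^3/12$. The other term telescopes.

For $x\in\Omega$ we have $|g_0|\le M$ and $|g_k-g_0|\le L|q_k-x|\le LTU$. Therefore

$$
(H_K-H_0)_+\le\frac{KL_H\eta^3}{12}U^3+\frac{\eta^2}8\big(2MLTU+L^2T^2U^2\big).
\tag{8}
$$

The same gradient bounds and (1) give $U\le|p|+T(M+LTU)$. Since $LT^2\le\frac14$, it follows that $U\le\frac43(|p|+TM)$. Using $\mathbb E|p|^4\le3d^2$, we conclude that

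$$
(\mathbb EU^3)^{1/3}\le2W,\qquad\text{where}\quad W=\sqrt d+TM.
$$

Condition (4b), together with $\sqrt L\,T\le\frac12$, gives

$$
\begin{aligned}
(KL_H)^{1/3}\eta W&=(KL_H)^{1/3}\eta\sqrt d+\eta^2K^{4/3}L_H^{1/3}M&&\le\tfrac13+\tfrac19<\tfrac12,\\
\eta^2MLTW&=\eta^3KLM\sqrt d+(\eta^2KM\sqrt L)^2&&\le\tfrac1{27}+\tfrac1{81}<\tfrac1{20},\\
\eta LTW&=\eta^2KL\sqrt d+(\eta^2KM\sqrt L)\sqrt L\,T&&\le\tfrac19+\tfrac1{18}=\tfrac16.
\end{aligned}
$$

The distance $d_{\rm TV}(P_x,Q_x)$ is at most the rejection probability, which is at most $\mathbb E(H_K-H_0)_+$. Taking expectations in (8),

$$
d_{\rm TV}(P_x,Q_x)\le\frac23\Big(\frac12\Big)^3+\frac12\cdot\frac1{20}+\frac12\Big(\frac16\Big)^2=\frac{44}{360}<\frac18.\qquad∎
$$

### 4.4 Proof of Lemma 3

Subtracting a constant from $h$, we may assume that $b=0$. Define

$$
r(x)=2\,\|h-h(x)\|_{L_2(P_x)},\qquad\text{so that}\qquad\int r^2\,d\Pi=8\,\mathcal E(h).
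$$

If $x,y\in\Omega$ and $|x-y|\le\Delta$, then by (5) the common part $P_x\wedge P_y$ has mass at least $\frac14$. Write the constant $h(x)-h(y)$ as $(h(x)-h)+(h-h(y))$. The triangle inequality in $L_2(P_x\wedge P_y)$ gives

$$
|h(x)-h(y)|\le r(x)+r(y).
\tag{9}
$$

Thus $r$ is a fixed-scale analogue of the pointwise gradients of Hajłasz (1996).

For $t\ge0$, partition $\Omega$ into

$$
S_1=\{h-r>t\},\qquad S_2=\{h+r\le t\},\qquad S_3=\{h-r\le t<h+r\}.
$$

By (9), $\operatorname{dist}(S_1,S_2)\ge\Delta$. Put $B=B(v)$ and $\theta=\min\{\nu(S_1),\nu(S_2)\}$. Since $\theta\le\nu(h>t)\le v$, inequality (3) gives $\theta\le(B-1)\nu(S_3)$. This also holds trivially when $\theta=0$.

Within $\Omega$ we have $\{h>t\}\subseteq S_1\cup S_3$ and $\{h\le t\}\subseteq S_2\cup S_3$. As $\nu(h>t)\le\frac12$,

$$
\nu(h>t)=\min\{\nu(h>t),\nu(h\le t)\}\le\theta+\nu(S_3)\le B\,\nu(h-r\le t<h+r).
$$

As in the classical proof of Cheeger's inequality, integrate against $2t\,dt$ over $t\ge0$:

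$$
\int h_+^2\,d\nu\le B\int\big[(h+r)_+^2-(h-r)_+^2\big]\,d\nu\le B\int(4h_+r+r^2)\,d\nu.
$$

The last inequality holds pointwise, as one sees by considering $h\ge r$, $0\le h<r$ and $h<0$.

Finally, $4Bh_+r\le\frac12h_+^2+8B^2r^2$ and $B\ge1$, so $\int h_+^2\,d\nu\le18B^2\int r^2\,d\nu$. Multiplying by $\Pi(\Omega)$ and using $\int_\Omega r^2\,d\Pi\le8\,\mathcal E(h)$ proves the lemma. ∎

### 4.5 Proof of Lemma 4

The truncation below is the one used by Goel, Montenegro and Tetali (2006, Lemma 2.1). The final summation follows Andrieu, Lee, Power and Wang (2024, Theorem 8).

Let $h_0=d\mu_0/d\Pi$, chosen with values in $[0,\beta]$. By reversibility, $\mu_0\bar P^n$ has density $h_n=\bar P^nh_0$. In particular $0\le h_n\le\beta$ and $\int h_n\,d\Pi=1$. Put $V_n=\operatorname{Var}_\Pi h_n$, so that $V_0\le\beta-1$. Since $P$ is a contraction of $L_2(\Pi)$,

$$
V_n-V_{n+1}=\|h_n\|^2-\tfrac14\|h_n+Ph_n\|^2\ge\tfrac12\mathcal E(h_n).
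\tag{10}
$$

**One step:** Suppose that $V=V_n>\epsilon^2$, and write $h=h_n$. Then $\beta^2\Pi(\Omega^c)\le V/3$ and $\Pi(\Omega)\ge2/3$.

Let $b\in[0,\beta]$ be a median of $h$ under $\nu$. Applying Lemma 3 to $(h,b)$ and to $(-h,-b)$ gives

$$
V\le\int(h-b)^2\,d\Pi\le\frac V3+288\,B(\tfrac12)^2\,\mathcal E(h).
$$

If $V\ge12$, take $b=V/4$ instead. Markov's inequality gives $\nu(h>b)\le6/V\le\frac12$. Since $h^2\le2bh+(h-b)_+^2$, Lemma 3 yields

$$
V\le\int h^2\,d\Pi\le\frac V2+\frac V3+144\,B(6/V)^2\,\mathcal E(h).
$$

Together these bounds show that $V\le864\,B(v)^2\mathcal E(h)$ with $v=\min\{\frac12,\frac6V\}$. For this $v$ we have $\log(1+1/v)\ge\frac13\max\{1,\log V\}$. By (10), therefore,

$$
V_n\le N(V_n)\,(V_n-V_{n+1}),\qquad\text{where}\quad N(u)=c\Big(1+\frac{\psi^2}{\Delta^2\max\{1,\log u\}^{2\mathfrak a}}\Big).
\tag{11}
$$

**Summing the steps:** The function $N(u)/u$ is decreasing, so (11) implies $\int_{V_{n+1}}^{V_n}N(u)\,du/u\ge1$. Adding these inequalities over the steps with $V_{n+1}>\epsilon^2$ gives

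$$
\tau_2(\epsilon;\mu_0)\le1+\int_{\epsilon^2}^\beta N(u)\,\frac{du}u.
$$

If $\tau_2\ge1$, then $\beta\ge1+V_0>2\epsilon^2$. The integral is then at least $c\log2$, and it absorbs the leading $1$.

For $\mathfrak a=0$, the integral equals $c(1+\psi^2/\Delta^2)\log(\beta/\epsilon^2)$. For $\mathfrak a=\frac12$ and $\beta\ge3$, it equals

$$
c\log\frac\beta{\epsilon^2}+c\,\frac{\psi^2}{\Delta^2}\log\frac{e\log\beta}{\epsilon^2}.
$$

Both expressions give the stated bounds after a change of $c$. ∎

## 5 Discussion

In the parameter range of Theorem 1, an HMC transition from $\Omega$ is within total variation distance $\frac14$ of a Gaussian step of scale $K\eta$ whose mean is Lipschitz in the starting point. This accounts for the diffusive rate $\psi^2/(K\eta)^2$. The Hessian-Lipschitz assumption serves only to control the trapezoidal error in the acceptance probability.

Lemmas 3 and 4 use no special property of HMC. They apply to any reversible chain with overlap on an isoperimetric set of large mass, and the complement of that set costs only an additive $\beta^2s$ in the variance estimates.

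The Gaussian comparison does rely on $LT^2\sqrt d$ being bounded. It therefore does not replace the methods cited in Section 1.1 for longer trajectories.

## Appendix A. Proof of Proposition 2

The example has two distant modes, and the initial law gives too much weight to the mode outside $\Omega$. Let $\rho(x)=\frac12\operatorname{sech}^2x$ and $w=1/200$. For $R>0$, let $\Pi$ and $\mu_0$ have densities

$$
(1-w)\rho(x)+w\rho(x-R)\qquad\text{and}\qquad(1-10w)\rho(x)+10w\rho(x-R),
$$

respectively. Then $\mu_0$ is $10$-warm.

**Regularity:** Each derivative of $\rho$ is $\rho$ times a polynomial in $\tanh x$. Hence $|\rho^{(j)}|\le c\rho$ for $j\le3$, and these inequalities are preserved by translation and mixing. It follows that $|f'|\le M$, $|f''|\le L$ and $|f'''|\le L_H$ on all of $\mathbb R$, with constants independent of $R$.

Take $\Omega=[-4,4]$. Then $\Pi(\Omega)\ge(1-w)\tanh4>1-s$, and $\nu$ has density at least $\delta=(1-w)\rho(4)$ on $\Omega$. In any partition of $\Omega$ with $S_1$ and $S_2$ nonempty, $S_3$ contains an open interval of length $\operatorname{dist}(S_1,S_2)$. So (3) holds with $\psi=1/\delta$ for both values of $\mathfrak a$.

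**Slow mixing:** Let $(X_n)$ be the lazy chain, and suppose that $nT^2\le A$. If $n\ge1$, then $T^2\le A$, and (2) gives $|X_1-X_0|\le T|p|+MT^2/2$.

We use the Markov type argument of Ball (1992). The spectrum of $\bar P$ lies in $[0,1]$, where $1-\lambda^n\le n(1-\lambda)$. With $g(x)=x$, the stationary chain therefore satisfies

$$
\mathbb E_\Pi(X_n-X_0)^2=2\langle g,(I-\bar P^n)g\rangle\le n\,\mathbb E_\Pi(X_1-X_0)^2\le A\big(2+M^2A/2\big).
$$

The final bound also holds for $n=0$. Starting from $\mu_0$ increases it by a factor of at most $10$.

Let $S=(R/2,\infty)$. As $R\to\infty$, we have $\Pi(S)\to w$, while Chebyshev's inequality gives

$$
\mu_0\bar P^n(S)\ge\mu_0\big((3R/4,\infty)\big)-\mathbb P_{\mu_0}\big(|X_n-X_0|\ge R/4\big)\ge10w-o(1).
$$

The error term is uniform over all $(n,K,\eta)$ with $nT^2\le A$. By the Cauchy–Schwarz inequality,

$$
\left\|\frac{d(\mu_0\bar P^n)}{d\Pi}-1\right\|_{L_2(\Pi)}^2\ge\frac{\big(\mu_0\bar P^n(S)-\Pi(S)\big)^2}{\Pi(S)}\ge81w-o(1).
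$$

Since $81w=0.405>0.3=\epsilon^2$, a sufficiently large $R$ gives $\tau_2(\epsilon;\mu_0)>A/T^2$ for all $K$ and $\eta$. ∎
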